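# Limits of oblique derivative problems and optimal control of the oblique field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which states of a linear elliptic equation can be approached by varying only the tangential part of an oblique boundary condition, with no bound on its size. We assume smooth coefficients with the usual sign conditions and a smooth connected boundary in dimension $N\ge3$. The closure is then determined completely, both for finitely many continuous boundary data and for the solution operator. The only obstruction is a Hopf-type inequality at the global maximum. In particular, Wentzell conditions with diffusion and jumps along the boundary are limits of oblique conditions with gradient fields. If the field is optimized together with a boundary control subject to continuous bounds, state and control decouple in the relaxed problem. An example shows that the characterization fails for $N=2$.

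**MSC:** 35J25, 49J45, 35B50, 49J20

**Keywords:** oblique boundary condition, Wentzell boundary condition, Dirichlet-to-Neumann map, relaxation, optimal control.

## 1 Introduction

This article is concerned with the family of problems

$$LY:=-\partial_j(a_{ij}\partial_iY)+a_i\partial_iY+a_0Y=0\quad\text{in }\Omega,\tag{1.1a}$$

$$(\beta_i+\tau_i)\,\partial_iY+b_0Y=g\quad\text{on }\Gamma=\partial\Omega.\tag{1.1b}$$

Here $\beta_i=a_{ij}\nu_j$ is the co-normal vector and $\tau$ is a smooth tangential field. Every smooth regular oblique condition takes this form after multiplication by a positive function. We keep $L$, $b_0$ and $g$ fixed and let $\tau$ vary.

Wachsmuth and Wachsmuth [2014] studied boundary control of (1.1) for a given field. They showed that a large $\tau$ can destroy the coercivity of the bilinear form, while the problem stays uniquely solvable. Under the assumptions below, the maximum principle even bounds the state independently of $\tau$. Hence the states have cluster points as $\tau$ runs through all fields, and one may ask what these are. The answer is needed as soon as $\tau$ is itself to be optimized.

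There is one evident restriction. The tangential derivative vanishes where $Y|_\Gamma$ is maximal, and in the limit this leaves an inequality. For a smooth limit $Y$ it reads

$$\beta_i\partial_iY(x)+b_0(x)Y(x)\le g(x)\quad\text{at some maximum point $x$ of }Y|_\Gamma.\tag{1.2}$$

We prove that for $N\ge3$ and connected $\Gamma$ there is no other restriction. A family of states can be approximated, with a common sequence of fields, if and only if each linear combination satisfies (1.2), suitably extended to bounded functions. No condition arises at other critical points, not even at local maxima.

The closest earlier work is Burdzy et al. [2017], which treats the Laplacian in simply connected planar domains. There, obliquely reflected Brownian motions are parametrized by a positive harmonic function and a real number, and tangential reflection is shown to produce jumps along the boundary. The methods are conformal, and higher dimensions are left open. Homogenization of periodic, uniformly oblique conditions is studied in Guillen and Schwab [2015] and Choi and Kim [2019]. Boundary conditions compatible with the maximum principle go back to Venttsel' [1959] and Bony et al. [1968]. Our question is modelled on Camar-Eddine and Seppecher [2002], who identified the Mosco closure of symmetric diffusion energies for $N\ge3$. To our knowledge, the closure of the oblique problems has not been described before for $N\geq 3$.

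The proof uses the integral representation of the Dirichlet-to-Neumann map, for which we refer to Guillen et al. [2017]. It also uses the idea that a strong gradient drift reduces a jump process to a Markov chain on the sinks of the drift, see Imkeller and Pavlyukevich [2008]. We combine this with two observations. First, (1.2) can be regularized by solving a Dirichlet problem on a slightly larger domain. Second, for $\dim\Gamma\ge2$ the basins of the sinks can approximate any measurable partition of $\Gamma$.

We first derive the necessary condition and then prove that it is sufficient. Next we relax the control problem. An example on the ball, which includes the planar counterexample, concludes the article.

### 1.1 Notation

Repeated indices $i,j$ are summed over $1,\dots,N$. The outer unit normal is $\nu$, and $\partial_\beta=\beta_i\partial_i$. The symbol $\nabla$ denotes the surface gradient, $B_r(z)$ a geodesic ball in $\Gamma$, and $|A|$ the surface measure of $A\subset\Gamma$. Integrals without a domain are taken over $\Gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\Gamma)$. Linear operators act on vector-valued functions componentwise.

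### 1.2 Standing assumptions

The domain $\Omega\subset\mathbb R^N$ is bounded, and $\Gamma$ is connected and of class $C^\infty$. Except in Proposition 5.1, we assume $N\ge3$. The coefficients of $L$ belong to $C^\infty(\mathbb R^N)$, the matrix $(a_{ij})$ is symmetric and positive definite, and $b_0\in C^\infty(\Gamma)$. We require

$$a_0\ge0,\qquad b_0\ge0,\qquad a_0\not\equiv0\text{ in }\Omega\ \ \text{ or }\ \ \min_\Gamma b_0>0.\tag{1.3}$$

All tangential fields are smooth. Schauder estimates, the maximum principle and Hopf's lemma are used as in Gilbarg and Trudinger [1983].

### 1.3 Preliminary result: Poisson kernels of enlarged domains

For small $t\ge0$, let $\Omega_t\supset\Omega$ be the domain bounded by $\{z+t\beta(z):z\in\Gamma\}$. For $\phi\in L^\infty(\Gamma)$, let

$$E_t\phi(X)=\int K_t(X,z)\,\phi(z)\,dz$$

be the solution of $LY=0$ in $\Omega_t$ with boundary value $\phi(z)$ at $z+t\beta(z)$. We write $E=E_0$ and

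$$k(x,z)=-\partial_\beta K_0(\cdot,z)(x),\qquad x,z\in\Gamma,\ x\ne z.$$

The kernels $K_t$ and $k$ are positive by Hopf's lemma. Estimate (a) below is well known, cf. Guillen et al. [2017]. In (c) and (d) it is essential that the constant tends to one.

**Lemma 1.1.** *There are $C>0$ and $\omega(t)\ge0$, with $\omega(t)\to0$ as $t\to0$, such that for all $x\ne z$ in $\Gamma$ and all small $t>0$,*

- (a) $C^{-1}|x-z|^{-N}\le k(x,z)\le C|x-z|^{-N}$,
- (b) $K_t(x,z)\le C\,t\,(t+|x-z|)^{-N}$,
- (c) $K_t(x,z)\le(1+\omega(t))\,t\,k(x,z)$,
- (d) $-t\,\partial_\beta K_t(\cdot,z)(x)\le(1+\omega(t))\,K_t(x,z)$.

*Proof.* Take sequences $0\le t_n\to0$ and $x_n\ne z_n$. Set $r_n=t_n+|x_n-z_n|$, $\sigma_n=t_n/r_n$, and

$$f_n(\sigma)=r_n^{N-1}K_{t_n}\big(x_n+(t_n-r_n\sigma)\beta(x_n),z_n\big),\qquad f_n^0(\sigma)=r_n^{N-1}K_0\big(x_n-r_n\sigma\beta(x_n),z_n\big).$$

Both functions vanish at $\sigma=0$, and $(f^0_n)'(0)=r_n^Nk(x_n,z_n)$. For $t_n>0$, the quotients to be bounded in (b), (c) and (d) are

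$$\frac{f_n(\sigma_n)}{\sigma_n},\qquad\frac{f_n(\sigma_n)}{\sigma_n\,(f_n^0)'(0)},\qquad\frac{\sigma_nf_n'(\sigma_n)}{f_n(\sigma_n)}.\tag{1.4}$$

It suffices to show that, along a subsequence, the first is bounded and the other two have limits at most one. We may assume that $x_n$, $z_n$, $r_n$ and $(x_n-z_n)/r_n$ converge, and that $\sigma_n\to\sigma_*\in[0,1]$.

We rescale by $X\mapsto(X-z_n)/r_n$. The rescaled domains and operators converge smoothly on bounded sets. The limit is either a dilated copy of the original problem or, if $r_n\to0$, a half-space with the operator $-a_{ij}(z)\partial_i\partial_j$, where $z=\lim z_n$.

By domain monotonicity, the Green functions of the $\Omega_t$ satisfy the classical bound $0\le G_t(X,Z)\le C|X-Z|^{2-N}$ uniformly in $t$. This bound is invariant under the rescaling. Boundary Schauder estimates, first in $X$ and then in $Z$, bound all derivatives of the rescaled Green functions away from the diagonal. Any limit is a fundamental solution of the limit operator, vanishes on the boundary, and obeys the same bound. By the maximum principle, it is the Green function of the limit problem. Up to a Jacobian tending to one, $K_t$ is the inward co-normal derivative of $G_t$ in $Z$. Thus the rescaled Poisson kernels converge in $C^1$ up to the boundary, away from the pole.

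If $\sigma_*=0$, then $f_n$ and $f_n^0$ converge in $C^1$ near $0$ to the same function $f$, and $f'(0)>0$ by Hopf's lemma. The choice $t_n=0$ gives (a). For $t_n>0$, the quotients (1.4) tend to $f'(0)$, $1$ and $1$.

If $\sigma_*>0$, then $r_n\to0$. With $A=(a_{ij}(z))$, the Poisson kernel of $\{X\cdot\nu<0\}$ with pole $0$ is a multiple of $(-X\cdot\nu)(A^{-1}X\cdot X)^{-N/2}$. The vector $\beta=A\nu$ is $A^{-1}$-orthogonal to the boundary. Therefore the limit of $f_n$ is

$$f(\sigma)=c\,\sigma(\sigma^2+\varrho^2)^{-N/2},\qquad c>0,$$

where $\varrho=0$ if and only if $\sigma_*=1$. Since $f(\sigma)/\sigma$ is decreasing, the first and third quotients behave as claimed. So does the second if $\sigma_*<1$, because then $f_n^0\to f$ in $C^1$ near $0$. If $\sigma_*=1$, then $(f_n^0)'(0)\to\infty$ by (a), and the second quotient tends to zero. $\square$

## 2 The state equation

We reduce (1.1) to the boundary by means of

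$$\Lambda\phi=\partial_\beta E\phi+b_0\phi,\qquad\kappa=\Lambda1,\qquad\underline\kappa=\min_\Gamma\kappa.$$

By (1.3) and Hopf's lemma, $\underline\kappa>0$. Schauder theory gives

$$\|\Lambda\phi\|_\infty\le C\|\phi\|_{C^{1,1/2}(\Gamma)}.\tag{2.1}$$

If $\phi$ vanishes near $x$, then $\Lambda\phi(x)=-\int k(x,z)\phi(z)\,dz$. For any $\phi\in L^\infty(\Gamma)$ which is $C^2$ near $x$, we may therefore set

$$\Lambda\phi(x)=\Lambda(\chi\phi)(x)-\int k(x,z)(1-\chi(z))\phi(z)\,dz.\tag{2.2}$$

Here $\chi$ is a smooth cut-off with small support which equals one near $x$. The value does not depend on $\chi$.

Suppose that $\nabla\phi(x)=0$, and apply (2.2) to $\phi-\phi(x)$ with a cut-off at scale $\rho$. The first term is $O(\rho^{1/2})$ by (2.1). Letting $\rho\to0$, we find

$$\Lambda\phi(x)=\kappa(x)\phi(x)+\int k(x,z)\big(\phi(x)-\phi(z)\big)\,dz.\tag{2.3}$$

For $g\in L^2(\Gamma)$, problem (1.1) has a unique weak solution in $H^1(\Omega)$, which depends continuously on $g$, see [Wachsmuth and Wachsmuth, 2014, Thm. 2.2]. We denote its trace by $S_\tau g$. For smooth $g$, the function $y=S_\tau g$ is smooth and satisfies

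$$\Lambda y+\tau\cdot\nabla y=g.$$

Using (2.3) at the extrema of $y$, and then approximation, we obtain

$$\|S_\tau g\|_\infty\le\|g\|_\infty/\underline\kappa\qquad\text{for all }g\in L^\infty(\Gamma)\text{ and all }\tau.\tag{2.4}$$

For bounded $g$, the state in $\Omega$ is $ES_\tau g$.

**Definition 2.1.** Let $y\in L^\infty(\Gamma)$, $g\in C(\Gamma)$ and $M=\operatorname{ess\,sup}y$. We write $(y,g)\in\mathcal H$ if there is a point $x\in\Gamma$ with

$$\kappa(x)M+\int k(x,z)\big(M-y(z)\big)\,dz\le g(x).\tag{2.5}$$

By Lemma 1.1(a), the function $k(x,\cdot)$ is not integrable. If $y$ is continuous, (2.5) thus forces $y(x)=M$. In view of (2.3), for $y\in C^2(\Gamma)$ the condition $(y,g)\in\mathcal H$ is exactly (1.2).

**Lemma 2.2.** *Let $(y_n,g_n)\in\mathcal H$, with $y_n\to y$ weakly-$*$ in $L^\infty(\Gamma)$ and $g_n\to g$ uniformly. Then $(y,g)\in\mathcal H$. Moreover, $(S_\tau g,g)\in\mathcal H$ for every $g\in C(\Gamma)$ and every $\tau$.*

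*Proof.* Let $M_n$ and $x_n$ be as in (2.5). Along a subsequence, $x_n\to x$ and $M_n\to M'\ge\operatorname{ess\,sup}y$. The inequalities remain true if $k$ is replaced by the continuous kernel $\min(k,R)$, and then we can pass to the limit. Letting $R\to\infty$, we obtain (2.5) with $M'$ in place of $M$. The left-hand side is increasing in $M'$, so $(y,g)\in\mathcal H$.

The second claim follows from (2.3) for smooth $g$, and from (2.4) and the first claim in general. $\square$

We also need two properties of $E$. It maps weakly-$*$ convergent sequences in $L^\infty(\Gamma)$ to sequences that converge boundedly and pointwise, hence in $L^2(\Omega)$. It is also injective. Indeed, Green's formula gives

$$\int_\Omega E\phi\;L^*w=-\int\phi\,\partial_\beta w$$

for smooth $w$ vanishing on $\Gamma$, and $\partial_\beta w$ can be any smooth function.

## 3 The closure of the set of states

The following theorem is our main result.

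**Theorem 3.1.** *Under the standing assumptions, in particular $N\ge3$, let $g\in C(\Gamma)^m$ and $y\in L^\infty(\Gamma)^m$. The following are equivalent.*

1. *There are tangential fields $\tau_n$ with $ES_{\tau_n}g\to Ey$ in $L^2(\Omega)^m$.*
2. *There are $W_n\in C^\infty(\Gamma)$ with $S_{\nabla W_n}g\to y$ in $L^2(\Gamma)^m$.*
3. *$(\xi\cdot y,\xi\cdot g)\in\mathcal H$ for every $\xi\in\mathbb R^m$.*

The main work is to deduce 2 from 3. We approximate $y$ first by a smooth function, then by a step function, and finally by a state.

### 3.1 Smoothing

**Lemma 3.2.** *Assume condition 3 and let $\varepsilon>0$. There are $v\in C^\infty(\Gamma)^m$ and $\lambda>0$ such that $\|v-y\|_2\le\varepsilon$ and*

$$\xi\cdot(\Lambda v-g)\le\lambda\Big(\max_\Gamma\xi\cdot v-\xi\cdot v\Big)+\varepsilon\quad\text{on }\Gamma,\quad\text{for all }|\xi|=1.\tag{3.1}$$

*Proof.* Choose a smooth $\tilde g$ with $\|\tilde g-g\|_\infty\le\varepsilon/3$. For small $t>0$, put

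$$v=E_t\big[(1-tb_0)y\big]\big|_\Gamma+t\tilde g,\qquad\lambda=\frac{1+\omega(t)}t.$$

The maps $\phi\mapsto E_t\phi|_\Gamma$ are uniformly bounded on $L^2(\Gamma)$ by Lemma 1.1(b) and Schur's test. On smooth functions they converge to the identity. Hence $v\to y$ in $L^2(\Gamma)^m$ as $t\to0$.

Let $|\xi|=1$ and $M=\operatorname{ess\,sup}\xi\cdot y$. All error terms below are uniform in $\xi$ and on $\Gamma$. We have

$$\xi\cdot v=Me_t-w_t+t\,\xi\cdot\tilde g,\qquad e_t=E_t(1-tb_0),\qquad w_t=E_t\big[(1-tb_0)(M-\xi\cdot y)\big]\ge0.$$

The functions $e_t$ are bounded in $C^3(\overline{\Omega_t})$. Taylor expansion along $\beta$ gives $1-tb_0=e_t+t\,\partial_\beta e_t+O(t^2)$ on $\Gamma$. Thus $e_t\to1$ uniformly on $\Gamma$, and by interpolation in $C^2(\Gamma)$. It follows that

$$\Lambda e_t=\kappa+o(1),\qquad e_t=1-t\kappa+o(t),\qquad(\Lambda+\lambda)e_t=\lambda+o(1).$$

Lemma 1.1(d) and $b_0\ge0$ yield $(\Lambda+\lambda)w_t\ge0$. Since $\lambda t\to1$, we get

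$$\xi\cdot(\Lambda v+\lambda v)\le\lambda M+\xi\cdot g+\varepsilon/3+o(1).\tag{3.2}$$

Now let $x$ be the point in (2.5) for the pair $(\xi\cdot y,\xi\cdot g)$. By Lemma 1.1(c),

$$w_t(x)\le(1+\omega(t))\,t\,\big(\xi\cdot g(x)-\kappa(x)M\big).$$

Consequently $\xi\cdot v(x)\ge M-t\varepsilon/3-o(t)$, and therefore

$$\lambda M\le\lambda\max_\Gamma\xi\cdot v+\varepsilon/3+o(1).$$

Inserting this into (3.2) proves (3.1) for small $t$. $\square$

### 3.2 Step functions

By a *step function* we mean a function $q=\sum_{l=1}^Jp_l\mathbf 1_{A_l}$ with $p_l\in\mathbb R^m$. Here $(A_l)$ is a measurable partition of $\Gamma$, and each $A_l$ contains a neighborhood of a marked point $z_l$, called its node. By (2.3),

$$\Lambda q(z_l)=\kappa(z_l)p_l+\sum_{l'\ne l}(p_l-p_{l'})\int_{A_{l'}}k(z_l,z)\,dz.\tag{3.3}$$

The *residual* of $q$ is $\max_l|\Lambda q(z_l)-g(z_l)|$.

**Lemma 3.3.** *Let $v$ be smooth and satisfy (3.1). Then there is a step function $q$ with $\|q-v\|_2\le\varepsilon$ and residual at most $3\varepsilon$.*

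*Proof.* Let $\{z_l\}$ be a maximal $h$-separated subset of $\Gamma$, and let $(A_l^0)$ be a Voronoi partition for it. Then $B_{h/2}(z_l)\subset A_l^0\subset\overline{B_h(z_l)}$. Put $p_l=v(z_l)$ and $q^0=\sum_l p_l\mathbf 1_{A_l^0}$, so that $\|q^0-v\|_\infty\le Ch$. In this proof, constants may depend on $v$, but not on $h$, $l$ or $\xi$.

Let $T_l$ be the convex cone generated by the vectors $p_{l'}-p_l$, and let $R_l=\Lambda q^0(z_l)-g(z_l)$. We claim that for small $h$,

$$\operatorname{dist}(R_l,T_l)\le2\varepsilon\qquad\text{for all }l.\tag{3.4}$$

By duality, it suffices to prove $\xi\cdot R_l\le2\varepsilon$ for unit vectors $\xi$ in the polar cone of $T_l$. These are the unit vectors with $\xi\cdot p_l=\max_{l'}\xi\cdot p_{l'}$.

Fix such a $\xi$ and set $\psi=\max_\Gamma\xi\cdot v-\xi\cdot v\ge0$. Some node lies within distance $h$ of a zero of $\psi$, and $z_l$ minimizes $\psi$ among the nodes. Thus $\psi(z_l)\le Ch^2$. Every nonnegative $C^2$ function on $\Gamma$ satisfies $|\nabla\psi|^2\le2\|\nabla^2\psi\|_\infty\psi$. Hence

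$$|\nabla\psi(z)|\le C(h+|z-z_l|).$$

The function $d=\xi\cdot(q^0-v)$ therefore obeys

$$|d(z)|\le Ch\,(h+|z-z_l|)\qquad\text{on }\Gamma.$$

Take a standard cut-off $\chi$ which is supported in $B_{h/2}(z_l)$ and equals one on $B_{h/4}(z_l)$. Then $\chi d=\chi\,(\psi-\psi(z_l))$ has $C^1$ norm $O(h)$ and $C^2$ norm $O(1)$. From (2.1), (2.2) and Lemma 1.1(a) we obtain

$$|\Lambda d(z_l)|\le Ch^{1/2}+Ch\int_{\Gamma\setminus B_{h/4}(z_l)}|z-z_l|^{1-N}\,dz\le Ch^{1/2}.$$

Together with (3.1), this gives $\xi\cdot R_l\le\varepsilon+C\lambda h^2+Ch^{1/2}$. This proves (3.4).

Fix $h$ so small that (3.4) holds and $\|q^0-v\|_2\le\varepsilon/2$. Choose $c_{ll'}\ge0$ with

$$\Big|R_l-\sum_{l'\ne l}c_{ll'}(p_{l'}-p_l)\Big|\le2\varepsilon.$$

Let $0<\rho<h/2$. Since $k(z_l,\cdot)$ is not integrable at $z_l$, there are pairwise disjoint, possibly empty annuli $I_{ll'}\subset B_\rho(z_l)$, at a positive distance from $z_l$, such that

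$$\int_{I_{ll'}}k(z_l,z)\,dz=c_{ll'}.$$

We move each $I_{ll'}$ from the $l$-th to the $l'$-th set of the partition, and call the resulting step function $q$. By (3.3), the annuli around $z_l$ add $\sum_{l'}c_{ll'}(p_l-p_{l'})$ to $\Lambda q^0(z_l)$. The annuli around the other nodes stay at distance at least $h/2$ from $z_l$. Their contribution tends to zero as $\rho\to0$, and so does $\|q-q^0\|_2$. A small $\rho$ gives the claim. $\square$

### 3.3 Large gradient fields

A *disc* is the image of the closed unit ball of $\mathbb R^{N-1}$ under a smooth embedding into $\Gamma$. The next lemma is the step that fails for $N=2$.

**Lemma 3.4.** *Let $(A_l)_{l=1}^J$ be a measurable partition of $\Gamma$ with $\overline{B_r(z_l)}\subset A_l$, where $r$ is smaller than the injectivity radius. For every $\eta>0$ there are pairwise disjoint discs $D_l$ with*

$$\overline{B_r(z_l)}\subset\operatorname{int}D_l,\qquad\sum_l|A_l\setminus D_l|\le\eta.$$

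*Proof.* Choose compact sets $F_l$ with $\overline{B_r(z_l)}\subset F_l\subset A_l$ and $\sum_l|A_l\setminus F_l|\le\eta/2$. Let $O_l\supset F_l$ be pairwise disjoint open sets. By Vitali's covering theorem, $O_l$ contains a finite family $\mathcal B_l$ of disjoint small closed geodesic balls, including $\overline{B_r(z_l)}$, which covers $O_l$ up to measure $\eta/(2J)$.

Start from any $J$ disjoint discs. On a connected manifold of dimension at least two, any finite tuple of distinct points can be mapped by a diffeomorphism to any other such tuple of the same length, see Michor and Vizman [1994]. We may thus assume that the interior of the $l$-th disc contains the centers of all balls in $\mathcal B_l$. It then contains a small ball around each of these centers.

Enlarge all the balls of $\bigcup_l\mathcal B_l$ slightly, keeping them disjoint. There is a diffeomorphism of $\Gamma$, radial in each enlarged ball and equal to the identity elsewhere, which stretches each small ball over the corresponding original ball. The images of the discs have the required properties. $\square$

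**Lemma 3.5.** *Let $q$ be a step function with residual at most $\delta$, where $\delta>0$. Then there is $W\in C^\infty(\Gamma)$ with*

$$\|S_{\nabla W}g-q\|_2\le C\delta,$$

*where $C$ depends only on $m$, $|\Gamma|$ and $\underline\kappa$.*

*Proof.* By (2.4), we may assume that $g$ is smooth and that the residual is at most $2\delta$. Fix $r$ as in Lemma 3.4 and put

$$R=1+\max\big(\|q\|_\infty,\ \|g\|_\infty/\underline\kappa\big).$$

For a number $\eta>0$ to be chosen, take the discs $D_l$ from that lemma. Parametrize $D_l$ by $\zeta$ in the unit ball, with $\zeta=0$ at $z_l$. Set

$$V=1-\exp\Big(-\frac{|\zeta|^2}{1-|\zeta|^2}\Big)\quad\text{in }\operatorname{int}D_l,\qquad V=1\quad\text{elsewhere}.$$

Then $V$ is smooth, and $z_l$ is its only critical point in $\operatorname{int}D_l$.

For each of the $2m$ signed coordinate vectors $\xi$, we define the smooth barrier

$$w=\xi\cdot p_l+(R-\xi\cdot p_l)V^n\quad\text{in }D_l,\qquad w=R\quad\text{elsewhere}.$$

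As $n\to\infty$, we have $w\to\xi\cdot p_l$ in $C^2(\overline{B_r(z_l)})$. Moreover, $w$ converges pointwise to a function which differs from $\xi\cdot q$ only on a set of measure at most $\eta$. This set does not meet any $B_r(z_l)$, and $|w|\le R$. By (2.1) and (2.2), we can choose first $\eta$ and then $n$ such that, for all these $\xi$,

$$\|w-\xi\cdot q\|_2\le\delta,\qquad\Lambda w(z_l)\ge\xi\cdot g(z_l)-3\delta\quad\text{for all }l.\tag{3.5}$$

The set $Z=\{w\le R-1\}$ is a compact subset of $\bigcup_l\operatorname{int}D_l$. On $Z$, the function $\nabla V\cdot\nabla w$ is nonnegative and vanishes only at the nodes. Using (3.5) near the nodes and compactness elsewhere, we find $s>0$ with

$$\Lambda w+s\nabla V\cdot\nabla w\ge\xi\cdot g-4\delta\qquad\text{on }Z.$$

The same $s$ can be used for all $2m$ vectors $\xi$.

Let $W=sV$. Suppose that $\xi\cdot S_{\nabla W}g-w$ has a positive maximum $\mu$, attained at $x$. By (2.4), $w(x)<R-1$, so $x\in Z$. Formula (2.3) now gives

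$$\underline\kappa\,\mu\le(\Lambda+\nabla W\cdot\nabla)\big(\xi\cdot S_{\nabla W}g-w\big)(x)\le4\delta.$$

In every case, therefore,

$$\xi\cdot(S_{\nabla W}g-q)\le(w-\xi\cdot q)+4\delta/\underline\kappa.$$

This holds for both signs of each coordinate vector, and the claim follows from (3.5). $\square$

### 3.4 Proof of the theorem and consequences

*Proof of Theorem 3.1.* Assume 3. Lemmas 3.2, 3.3 and 3.5 give, for each $\varepsilon>0$, a function $W$ with $\|S_{\nabla W}g-y\|_2\le C\varepsilon$, where $C$ is independent of $\varepsilon$. This is 2.

Condition 2 implies 1 by (2.4) and the continuity property of $E$.

Assume 1. By (2.4), a subsequence of $S_{\tau_n}g$ converges weakly-$*$, and its limit is $y$ because $E$ is injective. Since $\xi\cdot S_{\tau_n}g=S_{\tau_n}(\xi\cdot g)$, Lemma 2.2 yields 3. $\square$

The closure of the solution operators can now be identified.

**Corollary 3.6.** *For a linear map $S:C(\Gamma)\to L^\infty(\Gamma)$, the following are equivalent.*

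1. *There are $\tau_n$ with $ES_{\tau_n}g\to ESg$ in $L^2(\Omega)$ for all $g\in C(\Gamma)$.*
2. *There are $W_n$ with $S_{\nabla W_n}g\to Sg$ in $L^2(\Gamma)$ for all $g\in C(\Gamma)$.*
3. *$(Sg,g)\in\mathcal H$ for all $g\in C(\Gamma)$.*

*Every sequence of tangential fields has a subsequence along which 1 holds for some such $S$.*

*Proof.* Condition 3, applied to $\pm g$, gives $\|Sg\|_\infty\le\|g\|_\infty/\underline\kappa$. Let $(g_n)$ be dense in $C(\Gamma)$. Theorem 3.1, applied to $(g_1,\dots,g_n)$, provides $W_n$ with

$$\|S_{\nabla W_n}g_l-Sg_l\|_2\le1/n\qquad\text{for }l\le n.$$

Together with (2.4), this proves 2. The other implications follow from Theorem 3.1 with $m=1$. The last assertion follows from (2.4) and a diagonal argument. $\square$

**Corollary 3.7.** *Let $B:C^2(\Gamma)\to C(\Gamma)$ be bounded and linear. Assume that $B\phi(x)\ge0$ whenever $\phi$ attains its maximum over $\Gamma$ at $x$. Then there are $W_n\in C^\infty(\Gamma)$ such that*

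$$S_{\nabla W_n}(\Lambda\phi+B\phi)\to\phi\quad\text{in }L^2(\Gamma)\qquad\text{for all }\phi\in C^2(\Gamma).$$

*Proof.* Every pair $(\phi,\Lambda\phi+B\phi)$ satisfies (1.2). We repeat the preceding argument with a dense sequence in $C^2(\Gamma)$. $\square$

For instance, the second-order nonlocal condition

$$\partial_\beta Y+b_0Y-c_1\Delta_\Gamma Y+c_2\,(Y-Y\circ T)=g\quad\text{on }\Gamma$$

is, in this sense, a limit of oblique conditions. Here $c_1,c_2\ge0$ are arbitrary continuous functions and $T:\Gamma\to\Gamma$ is any continuous map.

## 4 The optimal control problem

We now optimize the field together with a boundary control. The problem is to minimize

$$F(ES_\tau u)+\frac\alpha2\|u\|_2^2\tag{4.1}$$

over all tangential fields $\tau$ and all

$$u\in U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}.$$

We assume that $F:L^2(\Omega)\to\mathbb R$ is continuous, that $\alpha>0$, and that $u_a\le u_b$ are continuous. Let $u_0$ be the element of $U_{ad}$ of least norm, and define

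$$\mathcal R=\big\{y\in L^\infty(\Gamma):(y,u_b)\in\mathcal H,\ (-y,-u_a)\in\mathcal H\big\}.$$

**Theorem 4.1.** *The closure of $\{(S_\tau u,u):\tau\text{ tangential},\ u\in U_{ad}\}$ in $L^2(\Gamma)^2$ is the product $\mathcal R\times U_{ad}$. The infimum of (4.1) equals*

$$\min_{y\in\mathcal R}F(Ey)+\frac\alpha2\|u_0\|_2^2,\tag{4.2}$$

*and the minimum in (4.2) is attained.*

*Proof.* By (2.5) and Lemma 2.2, the set $\mathcal R$ is bounded and weakly-$*$ sequentially compact in $L^\infty(\Gamma)$. In particular, it is closed in $L^2(\Gamma)$. It contains $S_\tau u$ for continuous $u\in U_{ad}$, again by Lemma 2.2. These controls are dense in $U_{ad}$, so $\mathcal R$ contains $S_\tau u$ for all $u\in U_{ad}$. This proves one inclusion.

Conversely, let $y\in\mathcal R$, and let $u\in U_{ad}$ be continuous. Denote by $x^+$ and $x^-$ the points given by (2.5) for $(y,u_b)$ and $(-y,-u_a)$. We construct a continuous $u'\in U_{ad}$ by changing $u$ in arbitrarily small neighborhoods of these points.

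If $x^+\ne x^-$, we arrange that $u'(x^+)=u_b(x^+)$ and $u'(x^-)=u_a(x^-)$. If $x^+=x^-=x$, we add the two inequalities. Since $k(x,\cdot)$ is not integrable, $y$ must be constant, and then $u_a(x)\le\kappa(x)y\le u_b(x)$. In this case we arrange that $u'(x)=\kappa(x)y$.

In both cases, $(y,u')$ and $(-y,-u')$ belong to $\mathcal H$. By Theorem 3.1 with $m=1$, the pair $(y,u')$ lies in the closure. Since $\|u'-u\|_2$ is arbitrarily small, so does $(y,u)$. The reverse inclusion follows by density.

Finally, $F\circ E$ is weakly-$*$ sequentially continuous on $\mathcal R$, which gives the remaining claims. $\square$

The optimal relaxed states thus do not depend on $\alpha$. The control enters (2.5) only through point values, and these cost nothing in $L^2(\Gamma)$.

**Corollary 4.2.** *Let $u_a<0<u_b$ and $F(Y)=\frac12\|Y-y_d\|^2_{L^2(\Omega)}$ with $y_d\in L^2(\Omega)$. Then (4.1) has a minimizer if and only if $y_d$ is orthogonal to $E\phi$ for all $\phi\in C^\infty(\Gamma)$.*

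*Proof.* By (4.2), a minimizer must have $u=u_0=0$, and hence the state $0$. A minimizer therefore exists if and only if $0$ minimizes $F\circ E$ on $\mathcal R$. By (1.2), $\mathcal R$ contains $s\phi$ for every smooth $\phi$ and all small $|s|$. So the orthogonality is necessary. It is also sufficient, since it extends to all $\phi\in L^\infty(\Gamma)$ by weak-$*$ approximation. $\square$

## 5 An example

Let $\Omega$ be the unit ball, $L=-\Delta$ and $b_0=1$. Consider $Y=x_1^2-x_2^2$, whose trace $y$ satisfies $\Lambda y=3y$. For $N\ge3$, Theorem 3.1 shows that $Y$ is a limit of states with datum $g\in C(\Gamma)$ if and only if

$$\max\{g(e_1),g(-e_1)\}\ge3,\qquad\min\{g(e_2),g(-e_2)\}\le-3.\tag{5.1}$$

Only four values of $g$ matter. For $N=2$, (5.1) is still condition (1.2) for $\pm Y$, but it is no longer sufficient.

**Proposition 5.1.** *Let $N=2$. Let $g$ be smooth with $g(e_1)=3$, $g(e_2)=-3$, and $g\le0$ on $\Gamma\cap\{x_1\le0\}$. Then (5.1) holds, but no sequence of states $Y_n=ES_{\tau_n}g$ converges to $Y$ in $L^2(\Omega)$.*

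*Proof.* Suppose that $Y_n\to Y$ in $L^2(\Omega)$, and hence locally uniformly. The maximum principle gives $|Y_n|\le C:=\|g\|_\infty$.

For large $n$, let $U_n$ be the component of $\{Y_n>3/4\}\subset\overline\Omega$ that contains $(-0.99,0)$. The maximum of $Y_n$ over $U_n$ is attained, and it is a local maximum in $\overline\Omega$. As $Y_n$ is not constant, the maximum point lies on $\Gamma$. At this point (1.1b) gives $g\ge Y_n>0$, so it lies in $\{x_1>0\}$.

Put $\Sigma=\Omega\cap\{-1/2<x_1<0\}$. It follows that $Y_n>3/4$ on a path $\gamma_n\subset\overline\Sigma$ which joins the two vertical sides of $\Sigma$. Since $Y\le1/4$ on $\Sigma$, the paths approach $\Gamma$ uniformly. Along a subsequence they approach one of the two arcs of $\partial\Sigma$, say the upper one.

Let $H$ be the harmonic measure of this arc in $\Sigma$, and set $w=-C+(C+3/4)H$. Fix $X\in\Sigma$ with $w(X)>1/2$. For large $n$, the point $X$ can be joined to the lower arc without meeting $\gamma_n$. Let $O_n$ be the component of $\Sigma\setminus\gamma_n$ containing $X$. Because $\gamma_n$ separates the two arcs, $\partial O_n$ meets the upper arc only in points of $\gamma_n$.

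On $\gamma_n$ we have $w\le3/4<Y_n$, and on the rest of $\partial O_n$ we have $w=-C\le Y_n$. The maximum principle yields $Y_n(X)>1/2$. This contradicts $Y_n(X)\to Y(X)\le1/4$. $\square$
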